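# A Mean-Field Control Limit for Random Capacitated Vehicle Routing with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control (MFC) has been applied to vehicle routing problems (VRPs) with pickup and delivery. It was left open whether it can describe ordinary delivery problems with capacities and time constraints. We show that it can, for random Euclidean instances with many vehicles and many stops per vehicle, scaled so that service, local travel and long-distance travel take comparable time. Customers are i.i.d. with a density, and service times and demands are bounded above and below on the scale of one stop. Time windows either consist of fixed slots or have the length of a few stops.

We prove that the optimal reward, customers served minus travel cost, converges to the value of a deterministic MFC problem. For finitely many vehicle types, a finite plan that depends on the distributions and on $\varepsilon$ gives $\varepsilon$-optimal routes in expectation, in expected linear time, for all large instance sizes. For fixed slots, one depot and reachable windows, we also obtain the limit of the least distance needed to serve everyone. Finally, for exact appointments with one depot and no service times, capacities or travel costs, the limit in every dimension is a concave program determined by one function of one variable. We do not obtain convergence rates.

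## 1 Introduction

Parcel carriers, grocery services and repair companies operate large fleets in which every vehicle makes many stops, subject to capacities and time windows. The resulting routing problems are NP-hard. Cui et al. proposed to attack large routing problems through MFC: replace the fleet by a distribution, solve a control problem whose size does not depend on the number of vehicles, and sample routes from its solution. They justify this for unit-capacity pickup and delivery with a bounded number of requests per vehicle. In their Sections 2.5 and 5, they explain that the method does not carry over to delivery problems or to time constraints, and they ask for an MFC approach to general VRPs.

The obstacle is local travel. A pickup-and-delivery request typically has macroscopic length, so moving its endpoints to cluster centres changes little. In a delivery problem with many stops, the short trips between neighbouring customers can take a constant share of the day, and they decide which windows can be met. Clustering sets these trips to zero. Classical partitioning arguments keep them but treat the regions as independent, whereas here the regions are coupled through the position, clock and load of every vehicle.

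### 1.1 Contribution

We show that the local combinatorics enters the limit only through a deterministic reward function of the local customer intensity and the local distribution of vehicle actions. Our results are as follows.

1. The optimum of the random capacitated multi-depot VRP with time windows and optional customers, under the assumptions of Section 2.1, converges to the value of an MFC problem (Theorem 2.1). The optimum is taken over all solutions, with full knowledge of the instance.
2. For fixed slots, one depot and reachable windows, this determines the limit of the classical objective, the least distance that serves all customers (Corollary 2.2).
3. For exact appointments with one depot and no service times, capacities or travel costs, the limit has an explicit concave form (Theorem 2.3).
4. For finitely many vehicle types, sampling routes and solving subproblems of bounded size comes within $\varepsilon$ of the optimum in expected linear time, given a suitable finite plan (Theorem 3.1).

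The main tool for Theorem 2.1 is a deterministic estimate. The optimum of a local routing problem is Lipschitz, up to a lower-order term, in the empirical measure of the vehicles' boundary conditions. The estimate holds for every customer set, so it applies even when those boundary conditions depend on the customers.

### 1.2 Related Work

**Probabilistic analysis of VRPs.** Beardwood et al. (1959) proved the limit theorem for the travelling salesman problem, and Karp (1977) turned partitioning into an algorithm. For $M$ customers in the plane, Haimovich & Rinnooy Kan (1985) found the asymptotic value of the capacitated VRP when the capacity is of smaller or larger order than $\sqrt M$. The closest result with time windows is that of Bramel & Simchi-Levi (1996). Their service times and loads do not shrink with $M$, so the number of stops per route does not grow and local travel is negligible. We treat the regime where it contributes at leading order.

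**Time windows with many stops.** Daganzo (1987) and Figliozzi (2009) give approximation formulas. Rifki & Garaix (2023) study the asymptotics of one vehicle with time slots, and Pavone et al. (2009) bound the fleet size in a dynamic model. We know of no earlier limit theorem for the optimum of a capacitated fleet with time windows in our regime.

**Random partial orders.** Appointments that one vehicle can keep form a chain in a partial order; see Gkikas & Radzik (2021) for algorithms on the line. Longest random chains were studied by Bollobás & Brightwell (1991) and Deuschel & Zeitouni (1995), and Bachmat (2006) used their Lorentzian geometry in scheduling. Sjöstrand (2023) proved a variational limit for unions of many chains of planar points. His theorem is essentially the case of one space dimension in Theorem 2.3. The higher-dimensional cases are new to our knowledge.

**Homogenization.** Defining an effective integrand by a cell problem follows Dal Maso & Modica (1986). Our localization arguments are in the spirit of the blow-up method of Fonseca & Müller (1992).

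## 2 Mathematical Framework

We define the finite problem, a local problem and the MFC problem, and then relate them. All proofs are in the Appendix.

*Notation: $|\cdot|$ denotes the Euclidean norm, cardinality, volume or total variation, as appropriate. The constant $C$ depends only on the model and may change between lines.*

### 2.1 Capacitated VRP with Time Windows

Vehicles move in $\mathbb R^d$ during the day $[0,1]$. For a scale $R\in\mathbb N$ and a fixed $\lambda>0$, there are
$$M=R^D\ \text{customers}\qquad\text{and}\qquad N=\lfloor\lambda R^{D-1}\rfloor\ \text{vehicles}.$$
A customer has a *site* $\zeta\in\mathbb R^D$ and a *mark* $(w,s,q)$. Its service takes time $s/R$ and uses capacity $q/R$, where $s,q\in[1/A,A]$ for a fixed $A\ge1$. We consider two regimes.

- **Wide windows.** Here $D=d\ge2$ and $\zeta=x$ is the location. The day is divided into finitely many fixed intervals, called slots, and $w$ is the set of slots in which service may start. A single slot gives the problem without windows.
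- **Narrow windows.** Here $d\ge1$, $D=d+1$ and $\zeta=(t,x)\in[0,1]\times\mathbb R^d$. Service at $x$ must start in $[t,t+w/R]$, where $w\in[0,A]$. We regard the whole day as one slot.

In the plane, vehicles make order $M^{1/2}$ stops in the first regime and order $M^{1/3}$ stops in the second.

Customers are i.i.d. with a density $\rho$ with respect to $d\zeta\otimes\kappa$, where $\kappa$ is a probability measure on marks. The sites lie in a bounded set. We write $\nu_\zeta=\rho(\zeta,\cdot)\kappa$ for the local intensity of marks.

Independently, vehicles have i.i.d. *types* $(o,o',b)$ with a compactly supported law $\mu_0$, where $|o-o'|\le1$ and $b\ge0$. A vehicle is at $o$ at time $0$ and at $o'$ at time $1$. It has speed at most $1$, may wait, stands still while serving, and serves one customer at a time. Its total load is at most $b$. Each customer is served at most once. For a fixed $c\ge0$, the objective is
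$$J_R=\frac{\text{customers served}}{R^D}-c\,\frac{\text{total distance}}{R^{D-1}}.\tag{1}$$
Its maximum is denoted $J_R^*$ and lies in $[-c\lambda,1]$.

### 2.2 The Local Routing Problem

An *action* $u=(v,a,k)$ consists of a mean velocity $|v|\le1$, a load rate $a\in[0,A^2]$ and a slot $k$. The action space $U$ is compact under the metric $|v-v'|+|a-a'|+\mathbf 1_{k\ne k'}$.

Stretch space, time and load by the factor $R$. A *leg* of duration $L$ is a pair $(\zeta,u)$. It describes a vehicle that must go from $x$ to $x+Lv$ in time $L$ and may serve a load of at most $La$ on the way. With narrow windows, the leg occupies the time interval $[t,t+L]$. With wide windows, it may serve the customers with $k\in w$. Its *detour* is the distance driven minus $L|v|$.

For a finite customer set $P$ and a finite family $\Lambda$ of legs, let $W_L(P,\Lambda)$ be the maximum over all routings of the number of customers served minus $c$ times the total detour. Then $0\le W_L(P,\Lambda)\le|P|$.

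Let $\nu$ and $\pi$ be finite measures on marks and on actions. On the cube $[0,KL)^D$, take independent Poisson processes $P$ and $\Lambda$ with intensities $d\zeta\otimes\nu$ and $L^{-1}d\zeta\otimes\pi$. Define
$$G_{L,K}(\nu,\pi)=\frac{\mathbb E\,W_L(P,\Lambda)}{(KL)^D},\qquad G(\nu,\pi)=\sup_{K\in\mathbb N}\ \limsup_{L\to\infty}G_{L,K}(\nu,\pi).\tag{2}$$
We call $G$ the *local reward*. It does not depend on the depots, the capacities or the shape of the service region.

### 2.3 Mean-Field VRP

A *path* $(\gamma,y,b)$ consists of a $1$-Lipschitz position $\gamma:[0,1]\to\mathbb R^d$, a capacity $b$, and a nondecreasing $A^2$-Lipschitz load $y$ with $y(0)=0$ and $y(1)\le b$. A *mean-field policy* is a measure $Q$ on paths whose image under $(\gamma(0),\gamma(1),b)$ is $\lambda\mu_0$. Let $\mathcal Q$ be the set of these policies.

At time $t$, a path has the site $\zeta(t)=\gamma(t)$ or $(t,\gamma(t))$, according to the regime. Its action is $u(t)=(\dot\gamma(t),\dot y(t),\text{slot of }t)$. Let $\sigma$ be the image of $dt\otimes Q$ under $(\zeta(t),u(t))$, and decompose it as
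$$\sigma(d\zeta,du)=d\zeta\,\pi_\zeta(du)+\sigma^\perp,$$
where $\sigma^\perp$ is carried by a Lebesgue-null set of sites. The MFC problem is
$$V=\sup_{Q\in\mathcal Q}J(Q),\qquad J(Q)=\int G(\nu_\zeta,\pi_\zeta)\,d\zeta-c\int|v|\,d\sigma.\tag{3}$$

The distribution $\mu_t$ of vehicle states satisfies the continuity equation
$$\partial_t\mu_t+\operatorname{div}_x(\mu_t\bar v)+\partial_y(\mu_t\bar a)=0$$
in the weak sense, where $(\bar v,\bar a)$ is the mean action given the state. With narrow windows, (3) is the time integral of a running reward that depends on the current state-action distribution. With wide windows, vehicles that visit a place at different times share its customers, and the reward depends on all these visits.

### 2.4 Theoretical Guarantees

**Theorem 2.1** (Mean-Field Limit). *In both regimes of Section 2.1, $\mathbb E|J_R^*-V|\to0$ as $R\to\infty$.*

The classical objective is recovered by making travel cheap relative to service.

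**Corollary 2.2** (Serving All Customers). *Consider wide windows and an unlimited fleet of capacity $b>0$ based at the origin. Assume that for some $\delta>0$, almost surely each customer's window contains an interval of length $\delta$ inside $[|x|,1-|x|]$. Let $\ell_R^*$ be the least total distance that serves all customers. Let $V_c$ be the supremum over $\lambda$ of the value (3) at travel cost $c$. Then*
$$\frac{\ell_R^*}{M^{1-1/d}}\longrightarrow\lim_{c\downarrow0}\frac{1-V_c}{c}<\infty\qquad\text{in probability.}$$

Next, consider *exact appointments*: narrow windows with $w=s=0$, no capacities, $c=0$, and one depot at the origin. Now $\rho$ is a density of sites, which we assume to vanish outside the reachable set $Z=\{(t,x):|x|\le\min(t,1-t)\}$. Policies are measures of mass $\lambda$ on $1$-Lipschitz paths with $\gamma(0)=\gamma(1)=0$. Write $m=|\pi_\zeta|$ for the vehicle density, and define the mean velocity by $m\bar v=\int v\,d\pi_\zeta$.

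**Theorem 2.3** (Exact Appointments). *For each $d\ge1$ there is a concave nondecreasing function $\Phi_d:[0,\infty)\to[0,1]$ with the following property. For every such $\rho$ and every $\lambda>0$, the largest fraction of appointments that can be kept converges in $L^1$ to*
$$\max_Q\int_{\{\rho>0\}}\rho\;\Phi_d\!\left(\frac{m\sqrt{1-|\bar v|^2}}{\rho^{\,d/(d+1)}}\right)dt\,dx.\tag{4}$$
*The objective in (4) is concave in $Q$.*

Thus a fleet drifting at velocity $\bar v$ serves as many customers as a fleet without drift whose density is smaller by the factor $\sqrt{1-|\bar v|^2}$.

### 2.5 Generality and Limitations

**Generality.** Theorem 2.1 needs no smoothness of the demand or of the policy. Windows, service times and demands may depend on each other and on the site. Every vehicle must respect its own capacity and reach its own end depot.

**Limitations.** We give no convergence rate. Like the travelling salesman constant, $G$ and $\Phi_d$ are defined by limits, and we do not evaluate them. We do not claim that (3) is concave. Window lengths between the two regimes are not covered. Theorem 2.1 uses positive service times, so Theorem 2.3 needs a separate proof.

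## 3 From Mean-Field Policies to Routes

A *plan* consists of the following finite data:

- a finitely supported policy $Q'$, a time step $\tau$ and an integer $K$;
- finitely many disjoint cubes $B\subset\mathbb R^D$ of side $K\tau$, called cells;
- for each cell, a finitely supported measure $\pi_B$ on $U$ and sizes $K_0,L_0$;
- a cutoff $H$ and a mesh $\beta$.

Algorithm 1 works in stretched units, with $L=\tau R$.

---

**Algorithm 1** Sample, solve locally, repair

1. Each vehicle samples a path from $Q'$ given its type. It cuts the path into legs of duration $L$, with a uniform random offset.
2. In each cell $B$, sample auxiliary Poisson legs with intensity $L^{-1}d\zeta\otimes\pi_B$. Cut them, with random offsets, into pieces of duration $L_0$.
3. Divide $B$ into small cubes of side $K_0L_0$. In each one, keep up to $H$ of its customers and up to $H$ of the pieces starting there, and route them optimally by enumeration.
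4. Round the real and auxiliary legs in $B$ to a grid of mesh $\beta$ in the variables $(\zeta/L,u)$. Compute a least-cost partial matching between them.
5. Transfer the auxiliary routes to the real legs by Lemma A.1. All other legs are driven straight. Outside its legs, a vehicle follows its path.

---

**Theorem 3.1** (Approximate Optimality). *Consider either regime of Section 2.1, and let $\mu_0$ have finite support. For each $\varepsilon>0$ there is a plan, independent of $R$, such that Algorithm 1 always returns a feasible solution and*
$$\limsup_{R\to\infty}\mathbb E[J_R^*-J_R]\le\varepsilon.$$
*The expected running time is $O(M)$, with unit cost for real arithmetic, square roots, rounding and random sampling.*

By Markov's inequality, for large $R$ the gap is at most $2\varepsilon/\delta$ with probability at least $1-\delta$. The theorem asserts that the plan exists. It does not bound its size in terms of $\varepsilon$.

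## 4 Discussion and Conclusion

Random delivery problems with capacities and time windows have an MFC limit in the two regimes studied here. The limit separates the problem into two parts. The function $G$ contains the local combinatorics and is common to all service regions. The policy $Q$ handles depots, capacities and the movement of the fleet over the day. This suggests learning the two parts separately, which we have not tested. Convergence rates, the concavity of (3), and serving all customers with narrow windows remain open.

## A Proofs

### A.1 Stability of the Local Problem

Give $E=[0,K]^D\times U$ the sum metric. For signed measures on $E$ or on $U$, set
$$\|\eta\|=\sup\Big\{\int f\,d\eta:\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$
On positive measures, this norm metrizes weak convergence. To a family $\Lambda$ of legs with sites in $[0,KL)^D$ we attach the measure
$$\eta(\Lambda)=L^{1-D}\sum_{(\zeta,u)\in\Lambda}\delta_{(\zeta/L,\,u)}.$$
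For the Poisson legs in (2), its mean is $\mathrm{Leb}\otimes\pi$.

The *cost* of a partial matching between $\Lambda$ and $\Lambda'$ is the number of unmatched legs plus the sum of the distances in $E$ between matched legs. The least cost is $L^{D-1}\|\eta(\Lambda)-\eta(\Lambda')\|$. To see this, truncate the metric at $2$, add a point at distance $1$ from all of $E$, and apply Kantorovich–Rubinstein duality and the integrality of transportation problems.

**Lemma A.1** (Repair). *Let $C_0=4A+3c$. Given a partial matching of cost $\chi$, any routing of $\Lambda$ can be turned in linear time into a routing of $\Lambda'$ whose reward is smaller by at most $C_0L\chi+2\min(|\Lambda|,|\Lambda'|)$.*

*Proof.* A leg serves at most $AL$ customers. We discard the routes of unmatched legs and of pairs at distance at least $1$, losing at most $AL$ each. The corresponding legs of $\Lambda'$ are driven straight.

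Consider a pair at distance $\epsilon<1$. The two legs have the same slot. Their endpoints, their start and end times, and their load allowances each differ by at most $\epsilon L$. (With wide windows, time is measured from the start of the leg.) Put $n=\lceil2A\epsilon L\rceil$. If the old leg serves at most $2n$ customers, drive the new leg straight.

Otherwise, skip the first $n$ and the last $n$ customers, and serve the others at their old times. At each end, the skipped services free a time of at least $n/A\ge2\epsilon L$. This pays for the change of both the endpoint and its time. The load falls by at least $\epsilon L$, so the new allowance is respected. By the triangle inequality, the detour rises by at most $3\epsilon L$.

In both cases the loss is at most $2n+3c\epsilon L\le C_0\epsilon L+2$. ∎

We use two concentration facts. First, let $\eta$ be a random measure on $E$ with $\operatorname{Var}\eta(F)\le\delta$ for all Borel sets $F$. Partitioning $E$ into $n(\beta)$ sets of diameter at most $\beta$ gives
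$$\mathbb E\|\eta-\mathbb E\eta\|\le2\beta\,\mathbb E|\eta|+n(\beta)\sqrt\delta.\tag{5}$$
Second, a square-integrable function $f$ of a Poisson process $\Pi$ with intensity $\iota$ satisfies the Poincaré inequality (Last & Penrose, 2017, Theorem 18.7):
$$\operatorname{Var}f(\Pi)\le\mathbb E\int\big(f(\Pi+\delta_z)-f(\Pi)\big)^2\,\iota(dz).$$

**Lemma A.2** (Uniform Averaging). *Fix $K,\nu,\pi$, and let $P$ be as in (2). There are random variables $e_L(P)\ge0$ with $\mathbb Ee_L\to0$ such that, simultaneously for all families $\Lambda$ with sites in $[0,KL)^D$,*
$$\left|\frac{W_L(P,\Lambda)}{(KL)^D}-G_{L,K}(\nu,\pi)\right|\le\frac{C_0}{K^D}\,\|\eta(\Lambda)-\mathrm{Leb}\otimes\pi\|+e_L(P).$$

*Proof.* Let $\Lambda'$ be independent Poisson legs as in (2). Apply Lemma A.1 in both directions and average over $\Lambda'$. This gives the inequality with
$$e_L=\mathbb E\left[\left|\frac{W_L(P,\Lambda')}{(KL)^D}-G_{L,K}\right|+C_0\|\eta(\Lambda')-\mathrm{Leb}\otimes\pi\|+\frac{2|\eta(\Lambda')|}{L}\ \middle|\ P\right].$$
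Adding a customer changes $W_L$ by at most $1$, and adding a leg changes it by at most $AL$. Since $D\ge2$,
$$\operatorname{Var}W_L(P,\Lambda')\le(KL)^D\big(|\nu|+A^2L|\pi|\big)=o(L^{2D}).$$
So the first term tends to zero in mean. The second does so by (5) with $\delta=L^{1-D}K^D|\pi|$. The third has mean $O(1/L)$. ∎

Lemma A.2, applied to Poisson legs with measure $\pi'$, and a coupling of the customers give
$$\limsup_{L\to\infty}|G_{L,K}(\nu,\pi)-G_{L,K}(\nu',\pi')|\le|\nu-\nu'|+C_0\|\pi-\pi'\|.\tag{6}$$
Hence $G$ satisfies the same Lipschitz bound. Also $0\le G(\nu,\pi)\le|\nu|$, so (3) is well defined.

### A.2 Convergence of the Local Reward

**Lemma A.3.** *For $K\ge3$, we have $\liminf_{L\to\infty}G_{L,K}(\nu,\pi)\ge(1-2/K)^D\,G(\nu,\pi)$.*

*Proof.* By (6), we may assume that $|v|\ge v_0>0$ on the support of $\pi$. Fix $K_0$ and $L_0$. Cut each Poisson leg along its straight line at times spaced $L_0$ apart, with an independent uniform offset. Each complete piece is a leg of duration $L_0$ with the action of its parent.

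Pack $[L,(K-1)L)^D$ with a grid of small cubes of side $K_0L_0$. They fill a fraction $(1-2/K)^D-o(1)$ of the large cube. In each small cube, route the pieces starting there optimally through the customers with sites there. Drive everything else straight. Load allowances and detours add along each parent, so this is a feasible routing whose reward is the sum of the small optima.

A parent has on average $(L-L_0)/L_0$ complete pieces. Their sites are within sup-distance $L$ of its own. Therefore, in each small cube, the measure $\eta$ of the pieces, normalized with $L_0$ and $K_0$, has mean $(1-L_0/L)\,\mathrm{Leb}\otimes\pi$.

One parent contributes at most $n_0=1+\sqrt DK_0/v_0$ pieces to a small cube. Since the parents are Poisson, the variance of any count of these pieces is at most $n_0$ times its mean. Thus
$$\operatorname{Var}\eta(F)\le n_0L_0^{1-D}K_0^D|\pi|.$$
By (5) and Lemma A.2, the expected optimum of a small cube, per unit volume, is at least
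$$G_{L_0,K_0}(\nu,\pi)-\omega(L_0)-C_0|\pi|L_0/L,$$
where $\omega$ does not depend on $L$ and $\omega(L_0)\to0$ as $L_0\to\infty$. Let $L\to\infty$, then take the upper limit in $L_0$, and then the supremum over $K_0$. ∎

### A.3 Mean-Field Convergence

**Reduction.** Adding or deleting a customer changes $J_R^*$ by at most $R^{-D}$. Replace the customers by a Poisson process of intensity $R^D\rho'$. Under the natural coupling, this changes $J_R^*$ by at most $\|\rho-\rho'\|_1+o(1)$ in $L^1$. By (6), it changes $V$ by at most $\|\rho-\rho'\|_1$. Taking dyadic averages of $\rho$, we may therefore assume that the customers are Poisson and that $\nu_\zeta$ is constant on the dyadic cubes of some generation. We place the instances for all $R$ on one probability space.

**Cutting paths into legs.** Fix $K\ge3$, and let $K\tau$ be a small power of $1/2$. The *cells* are the half-open dyadic cubes of side $K\tau$, and $B(\zeta)$ is the cell containing $\zeta$. Let $I_\tau$ be the set of times $t$ for which $[t,t+\tau]$ lies in the interior of a slot. For $t\in I_\tau$, put
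$$u_\tau(t)=\left(\frac{\gamma(t+\tau)-\gamma(t)}\tau,\ \frac{y(t+\tau)-y(t)}\tau,\ \text{slot of }t\right).$$

Given $N$ paths and offsets $\theta_i\in[0,1)$, cut path $i$ at the times $\tau(\theta_i+\mathbb Z)$. Each cut time $t\in I_\tau$ gives a leg $(\zeta(t),u_\tau(t))$. After translating and stretching by $R$, each cell $B$ carries a local problem with $L=\tau R$. Let $\Lambda_B$ be its legs and $W_B$ its value.

We say that the paths and offsets *represent* $Q$ if, as $R\to\infty$,
$$R^{1-D}\sum_i\delta_{(\gamma_i,y_i,b_i,\theta_i)}\to Q\otimes\mathrm{Unif}[0,1)\quad\text{weakly}.$$
If the paths alone converge to $Q$ in this sense, independent uniform offsets give a representation almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma.

**Lemma A.4** (Localization). *For $Q\in\mathcal Q$ and fixed $K$, there are functions $\Delta_\tau\ge0$ that tend to zero in measure on bounded sets as $\tau\to0$, such that every representation of $Q$ satisfies*
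$$\limsup_{R\to\infty}\|\eta(\Lambda_{B(\zeta)})-\mathrm{Leb}\otimes\pi_\zeta\|\le\Delta_\tau(\zeta)\quad\text{for a.e. }\zeta.$$

*Proof.* Let $\sigma_\tau$ be the image of $dt|_{I_\tau}\otimes Q$ under $(\zeta(t),u_\tau(t))$. The counting measure of all legs, multiplied by $\tau R^{1-D}$, converges weakly to $\sigma_\tau$. Indeed, the legs depend continuously on the path and the offset, except at finitely many offsets.

Let $\eta_B$ and $\tilde\eta_B$ be the restrictions of $\tau^{-D}\sigma_\tau$ and $\tau^{-D}\sigma$ to $B\times U$, with $B$ rescaled to $[0,K)^D$. Both $\eta_B$ and every limit point of $\eta(\Lambda_B)$ lie between the rescaled restrictions of $\tau^{-D}\sigma_\tau$ to the open and the closed cell. The site marginal of $\sigma_\tau$ is at most that of $\sigma$. So the claimed bound holds with
$$\Delta_\tau(\zeta)=\|\eta_B-\tilde\eta_B\|+\|\tilde\eta_B-\mathrm{Leb}\otimes\pi_\zeta\|+\tau^{-D}\sigma(\partial B\times U),\qquad B=B(\zeta).$$

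The integral of the first term over $\zeta$ is at most
$$K^D\left(\int\!\!\int_{I_\tau}\operatorname{dist}(u_\tau(t),u(t))\,dt\,dQ+\lambda\,\big|[0,1]\setminus I_\tau\big|\right).$$
This tends to zero because Lipschitz paths are differentiable almost everywhere.

Almost every $\zeta$ is a Lebesgue point of $\zeta'\mapsto\int f\,d\pi_{\zeta'}$ for all $f$ in a countable dense subset of $C(U)$, and is a point where $\sigma^\perp$ has density zero. At such a point, $\tilde\eta_B\to\mathrm{Leb}\otimes\pi_\zeta$ weakly and $\sigma(\partial B\times U)=o(\tau^D)$. So the other two terms tend to zero almost everywhere. ∎

**Lemma A.5** (Summing over Cells). *Every sequence of scales $R\to\infty$ has a subsequence along which the following holds almost surely. For every $K\ge3$, every $Q\in\mathcal Q$, and every representation of $Q$ along any further subsequence,*
$$\Big(1-\frac2K\Big)^{D}\!\int G(\nu_\zeta,\pi_\zeta)\,d\zeta\le\liminf_{\tau\to0}\liminf_{R}\sum_B\frac{W_B}{R^D},$$
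$$\limsup_{\tau\to0}\limsup_{R}\sum_B\frac{W_B}{R^D}\le\int G(\nu_\zeta,\pi_\zeta)\,d\zeta.$$

*Proof.* Choose the subsequence so that $e_L\to0$ almost surely in Lemma A.2, for every $K$, every cell, and every $\pi$ in a countable dense set. We also require the normalized customer count of every cell to converge. This event depends only on the customers.

Put $g_R(\zeta)=W_{B(\zeta)}/(KL)^D$. Then $\int g_R\,d\zeta=R^{-D}\sum_BW_B$, and only finitely many cells contribute. Approximate $\pi_\zeta$ from the dense set and use (6). Lemmas A.2–A.4 then give, for almost every $\zeta$,
$$\liminf_R g_R(\zeta)\ge\big[(1-2/K)^DG(\nu_\zeta,\pi_\zeta)-C_0\Delta_\tau(\zeta)\big]_+,$$
$$\limsup_R g_R(\zeta)\le\min\big\{|\nu_\zeta|,\ G(\nu_\zeta,\pi_\zeta)+C_0\Delta_\tau(\zeta)\big\}.$$
Integrate, and let $\tau\to0$ using bounded convergence. ∎

*Proof of Theorem 2.1.* We show that $J_R^*\to V$ almost surely along the subsequence of Lemma A.5. This gives convergence in probability. Convergence in $L^1$ follows because $J_R^*$ is bounded in the original model.

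*Lower bound.* Fix $Q\in\mathcal Q$. Each vehicle draws a path from $Q/\lambda$ conditionally on its type, and a uniform offset. Almost surely these represent $Q$, and $R^{1-D}\sum_i\operatorname{length}(\gamma_i)\to\int|v|\,d\sigma$.

Let the vehicles use the optimal cell routings on their legs and follow their paths at all other times. Depots and windows are respected, and the load of vehicle $i$ is at most $y_i(1)\le b_i$. Its distance is at most $\operatorname{length}(\gamma_i)$ plus its detours. Hence
$$J_R^*\ge R^{-D}\sum_BW_B-cR^{1-D}\sum_i\operatorname{length}(\gamma_i).$$
Lemma A.5 and $K\to\infty$ give $\liminf J_R^*\ge J(Q)$. Applying this to a maximizing sequence of policies gives $\liminf J_R^*\ge V$.

*Upper bound.* Fix an outcome and take optimal routes $\gamma_i$. Let $y_i$ grow at the constant rate $q/s\le A^2$ during each service, and stay constant otherwise. The paths lie in a compact set by the Arzelà–Ascoli theorem. Along a further subsequence attaining $\limsup J_R^*$, they therefore converge to some $Q$. The empirical law of the types converges to $\mu_0$, so $Q\in\mathcal Q$. Choose offsets that give a representation of $Q$.

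We remove two groups of customers from the solution.

- Remove those whose service is not contained in a leg. A vehicle has at most $1/\tau+1$ services that straddle a cut. It spends time at most $2\tau$ per slot outside its legs, and serves at most $C\tau R$ customers in that time.
- Remove those whose site is within sup-distance $2\tau$ of a cell boundary. By the law of large numbers, there are at most $(C/K+o(1))R^D$ of them.

Once $A/R\le\tau$, each remaining customer has its site within sup-distance $2\tau$ of the site of the leg serving it. The two sites thus lie in the same cell, and the remaining routes are feasible for the local problems. The original distance is at least the sum, over all legs, of displacement plus detour. Therefore
$$J_R^*\le R^{-D}\sum_BW_B-c\int|v|\,d\sigma_\tau+C\tau+C/K+o(1).$$
Let $R\to\infty$, then $\tau\to0$, then $K\to\infty$. Lemma A.5 and $\int|v|\,d\sigma_\tau\to\int|v|\,d\sigma$ give $\limsup J_R^*\le J(Q)\le V$. ∎

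### A.4 Serving All Customers

*Proof of Corollary 2.2.* We first show that, for large $R$, any $eM$ customers with $e\in[0,1]$ can be served with total distance at most
$$C\big(1+e^{1-1/d}R^{d-1}\big).\tag{7}$$
Assign each customer an interval, from a fixed time grid of mesh $\delta/2$, that lies in its window and in $[|x|,1-|x|]$. This forms a bounded number of groups. A group of $n$ customers lies on a path of length at most $Cn^{1-1/d}$ (Few, 1955). Cut this path greedily into parts of duration at most $\delta/2$ and load at most $b$. Two consecutive parts together violate one of these limits, so there are at most $C(1+n^{1-1/d}+n/R)$ parts. One vehicle can serve a part within the group's interval, on a route of length at most $1$. This proves (7). In particular, $\ell_R:=\ell_R^*/R^{d-1}\le C$.

Put $h_c=(1-V_c)/c$, and write $o_P(1)$ for terms that tend to zero in probability.

Keep the $N$ longest routes of an optimal solution that serves everyone. The other routes have length at most $C/\lambda$, so their customers lie within distance $C/\lambda$ of the depot. These customers form a fraction at most $\alpha(\lambda)+o_P(1)$, where $\alpha(\lambda)\to0$ as $\lambda\to\infty$. Theorem 2.1 gives $V_c\ge1-\alpha(\lambda)-c\ell_R-o_P(1)$ for every $\lambda$. Thus $\ell_R\ge h_c-o_P(1)$, and in particular $h_c\le C$.

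Conversely, take an optimum of (1), with unserved fraction $e$ and normalized distance $\ell$. Then $e+c\ell=1-V+o_P(1)$. Serve the remaining customers using (7), and choose $\lambda$ so that $V$ approaches $V_c$. Since $1-V_c\le Cc$, we obtain
$$h_c-o_P(1)\le\ell_R\le h_c+Cc^{1-1/d}+o_P(1).$$
This holds for every $c>0$, with $C$ independent of $c$. Hence $h_c$ converges as $c\downarrow0$, and $\ell_R$ converges in probability to the same limit. ∎

### A.5 Exact Appointments

Let $\mathcal C=\{(t,x):t\ge|x|\}$, which is a self-dual cone, and let $e_0=(1,0)$. For $p\in\mathcal C$, write $[p]=(p_t^2-|p_x|^2)^{1/2}$. Order the sites by $\zeta\preceq\zeta'$ if $\zeta'-\zeta\in\mathcal C$. One vehicle can keep a set of appointments in $Z$ exactly when that set is a chain.

A *curve* is the graph of a $1$-Lipschitz map $\gamma:\mathbb R\to\mathbb R^d$. For a bounded open set $B$ and $p\in\mathcal C$, its *toll* is the integral of $p\cdot(1,\dot\gamma)\ge0$ over the times it spends in $B$. Let $F(P,B,p)$ be the supremum, over finite families of curves, of the number of points of $P\cap B$ that they visit minus their total toll.

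**Lemma A.6.** *Let $P$ be Poisson with constant intensity $r$, and let $B$ be an open parallelepiped. As $L\to\infty$, $F(P,LB,p)/|LB|$ converges in probability to a number $\Psi(r,p)$ that does not depend on $B$. The function $\Psi$ is convex in $p$ and $1$-Lipschitz in $r$. For $r>0$,*
$$\Psi(r,p)=r\,\psi\big([p]\,r^{-1/D}\big),$$
*where $\psi:[0,\infty)\to[0,1]$ is continuous.*

*Proof.* For disjoint open subsets $B_i$ of $B$,
$$F(P,B,p)\le\sum_iF(P,B_i,p)+\Big|P\cap B\setminus\bigcup_iB_i\Big|.$$
Tiling a large parallelepiped $L'B'$ with translates of $LB$ therefore gives
$$\limsup_{L'\to\infty}\frac{\mathbb EF(P,L'B',p)}{|L'B'|}\le\frac{\mathbb EF(P,LB,p)}{|LB|}\qquad\text{for every }L.$$
So the means converge, to a limit independent of the shape. Adding a point changes $F$ by at most $1$. This gives the Lipschitz bound in $r$ and, by the Poincaré inequality, convergence in probability. Convexity holds because $F$ is a supremum of affine functions of $p$.

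Lorentz transformations that preserve $\mathcal C$ also preserve volume, curves and the class of parallelepipeds. They act transitively on the interior points of $\mathcal C$ with a given value of $[p]$. Together with a dilation by $r^{1/D}$, this proves the formula for interior $p$, with $\psi(s)=\Psi(1,se_0)$.

The function $\psi$ is convex and $\psi(0)=1$. To see continuity at $0$, divide space into cubes of side $h$ and place one vehicle in each. It can serve every customer in its cube that is not preceded there by another within time $\sqrt d\,h$. Hence
$$\psi(s)\ge\exp(-\sqrt d\,h^D)-sh^{-d},$$
and so $\psi(0+)=1$. Finally, if $p\in\partial\mathcal C$, then $r\ge\Psi(r,p)\ge\Psi(r,p+\epsilon e_0)\to r$ as $\epsilon\to0$. So the formula holds on the boundary too. ∎

*Proof of Theorem 2.3.* Define $\Phi_d(z)=\inf_{s\ge0}\{\psi(s)+zs\}$. This function is concave and nondecreasing, with values in $[0,1]$. For $j\in\mathcal C$, the infimum of $p\cdot j$ over $p\in\mathcal C$ with $[p]=s$ is $s[j]$. Thus
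$$\inf_{p\in\mathcal C}\{\Psi(r,p)+p\cdot j\}=r\,\Phi_d\big([j]\,r^{-d/D}\big).\tag{8}$$
Define
$$V'=\inf_p\left\{\int_Z\Psi(\rho,p)\,d\zeta+\lambda\max_\gamma\int_0^1p(t,\gamma(t))\cdot(1,\dot\gamma(t))\,dt\right\},$$
where $p:Z\to\mathcal C$ is continuous and $\gamma$ ranges over the $1$-Lipschitz paths from the depot back to it. We show that $V'$ equals (4), and then that $J_R^*\to V'$.

**Step 1: duality.** Consider $\int\Psi(\rho,p)\,d\zeta+\int p\cdot(1,v)\,d\sigma$. It is convex and continuous in $p$. It is affine and continuous in $Q$, because uniform convergence of $1$-Lipschitz paths implies weak convergence of their derivatives. The set of policies is compact and convex. By the minimax theorem (Sion, 1958), $V'$ is the maximum over $Q$ of the infimum over $p$. This infimum is concave and upper semicontinuous in $Q$.

By (8) with $j=m(1,\bar v)$, the infimum is at least the integral in (4). For the converse, choose a simple Borel field $p$ that nearly attains the integral of the pointwise infimum, and set it to zero on a null set carrying $\sigma^\perp$. Approximate it by continuous $\mathcal C$-valued fields, boundedly and almost everywhere for the sum of Lebesgue measure and the site marginal of $\sigma$. This shows that $V'$ equals (4).

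As in Appendix A.3, we may now assume that the customers are Poisson and that $\rho$ is a step function on finitely many dyadic cubes inside $Z$. Here we use that $\Psi$ is $1$-Lipschitz in $r$. Passing to a subsequence of any given sequence, we may also assume that almost surely
$$R^{-D}F(P,B,Rp)\to|B|\,\Psi(\rho|_B,p)\tag{9}$$
for all small open dyadic cubes $B$ and all rational $p\in\mathcal C$, and that the empirical measure of the customers converges to $\rho\,d\zeta$.

**Step 2: upper bound.** Given a continuous field $p$, approximate it uniformly on the support of $\rho$ by rational values $p_B\in\mathcal C$ on fine dyadic cubes $B$. Any $N$ routes serve at most $\sum_BF(P,B,Rp_B)$ customers plus the total toll that they pay at the rates $Rp_B$. Divide by $R^D$, and use (9) and $NR/R^D\to\lambda$. This gives $\limsup J_R^*\le V'$.

**Step 3: a limiting potential.** We use Greene's theorem (1976): in a finite partial order, the largest size of a union of $N$ chains equals the minimum of
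$$Nn+\Big|P\setminus\bigcup_{i\le n}\mathcal A_i\Big|$$
over $n\ge0$ and disjoint antichains $\mathcal A_1,\dots,\mathcal A_n$. Take a minimizer. Each $\mathcal A_i$ is finite, so it lies on a graph $t=f_i(x)$ with $\operatorname{Lip}f_i<1$. Set
$$\varphi_R(t,x)=R^{-1}\,|\{i:t\ge f_i(x)\}|,$$
and let $\xi_R$ be $R^{-D}$ times the counting measure of $P\setminus\bigcup_i\mathcal A_i$.

The function $\varphi_R$ is monotone for $\preceq$. Along a curve, each $t-f_i(x)$ is strictly increasing. Hence an open arc from $\zeta$ to $\zeta'$ contains at most $R(\varphi_R(\zeta')-\varphi_R(\zeta))$ points of $\bigcup_i\mathcal A_i$.

Fix an outcome. Both $n/R$ and $|\xi_R|$ are bounded. Choose a subsequence attaining $\liminf J_R^*$ along which $n/R\to\alpha$, $\xi_R\to\xi$ weakly, and $\varphi_R$ converges at every rational point. Then
$$\liminf J_R^*=\lambda\alpha+|\xi|.\tag{10}$$
Let $\varphi(\zeta)$ be the supremum of $\lim\varphi_R(\zeta')$ over rational $\zeta'$ with $\zeta-\zeta'\in\operatorname{int}\mathcal C$. This function is monotone, with values in $[0,\alpha]$. Comparison with a fine finite set of rational points shows that, on any compact set and for every $\epsilon>0$,
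$$\varphi(\zeta-\epsilon e_0)-\epsilon\le\varphi_R(\zeta)\le\varphi(\zeta+\epsilon e_0)+\epsilon\qquad\text{for large }R.\tag{11}$$

A coordinatewise monotone function is differentiable almost everywhere (Chabrillac & Crouzeix, 1987). This applies to $\varphi$ in a basis contained in $\mathcal C$. Where it exists, $\nabla\varphi$ lies in $\mathcal C$.

**Step 4: the density of $\xi$.** Let $\zeta_0$ be a point on no dyadic boundary where $\rho>0$, $\varphi$ is differentiable and $\xi$ has a Lebesgue derivative. Fix $\theta\in(0,1/2)$ and a rational $p$ with $p-\nabla\varphi(\zeta_0)\in\operatorname{int}\mathcal C$. Let $B\ni\zeta_0$ be a small open dyadic cube of side $h$, and let $B'$ be the concentric cube of side $(1-2\theta)h$.

Take a family of curves with value at least $F(P,B,Rp)-1$. Its total toll is at most $|P\cap B|+1$. Split the curves into their maximal arcs in $B$, and keep those that meet $B'$. Each kept arc lasts at least $\theta h$, so it pays at least $R(p_t-|p_x|)\theta h$. For large $R$ there are therefore $O(R^dh^d)$ kept arcs, with a constant independent of $h$.

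By differentiability and (11), for large $R$ every kept arc from $\zeta$ to $\zeta'$ satisfies
$$\varphi_R(\zeta')-\varphi_R(\zeta)\le p\cdot(\zeta'-\zeta)+o(h),$$
uniformly over the arcs. So the number of points of $\bigcup_i\mathcal A_i$ on the arc exceeds its toll by at most $R\,o(h)$. The discarded arcs visit only points of $B\setminus B'$. It follows that
$$F(P,B,Rp)-1\le|P\cap(B\setminus B')|+R^D\xi_R(B)+R^Do(h^D).$$
Divide by $R^D$ and use (9):
$$h^D\,\Psi(\rho(\zeta_0),p)\le2D\theta\rho(\zeta_0)h^D+\xi(\overline B)+o(h^D).$$
Let $h\to0$, then $\theta\to0$, then $p\to\nabla\varphi(\zeta_0)$. The Lebesgue derivative of $\xi$ is thus at least $\Psi(\rho,\nabla\varphi)$ almost everywhere. With (10), we obtain
$$\liminf J_R^*\ge\lambda\alpha+\int\Psi(\rho,\nabla\varphi)\,d\zeta.\tag{12}$$

**Step 5: smoothing.** A mollification of $\varphi$ is smooth and monotone, with values in $[0,\alpha]$. Its gradient is a continuous $\mathcal C$-valued field whose integral along every path is at most $\alpha$. These gradients converge to $\nabla\varphi$ wherever $\varphi$ is differentiable. By bounded convergence, the right side of (12) is at least $V'$.

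Hence $J_R^*\to V'$ in probability. In the original model $0\le J_R^*\le1$, so the convergence also holds in $L^1$. ∎

### A.6 Approximate Optimality of Algorithm 1

*Proof of Theorem 3.1.* It suffices to obtain an error $O(\varepsilon)$.

*Choice of the plan.* Choose $Q$ with $J(Q)\ge V-\varepsilon$. Choose a dyadic average $\rho'$ with $\|\rho-\rho'\|_1\le\varepsilon$, and write $\nu'_\zeta$ for its local intensity. By (6) and Lemma A.4, we can fix $K$ large and then $\tau$ small so that
$$g(\zeta)=\big[(1-2/K)^DG(\nu'_\zeta,\pi_\zeta)-C_0\Delta_\tau(\zeta)\big]_+$$
satisfies $\int g\,d\zeta\ge\int G(\nu_\zeta,\pi_\zeta)\,d\zeta-3\varepsilon$.

The plan uses the cells on which $g$ has positive average. In each of them, pick a point $\zeta_B$ where Lemma A.4 applies and $g$ is at least this average. These cells are finite in number and now fixed. So each of the following approximations can be made with total error at most $\varepsilon$.

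- Approximate $\pi_{\zeta_B}$ by a finitely supported $\pi_B$ with nonzero velocities.
- Approximate $Q$ by a finitely supported $Q'\in\mathcal Q$, using a large empirical sample for each type. The mean path length converges as the samples grow. The boundary argument of Lemma A.4 applies to the weak convergence $Q'\to Q$. It shows that the limiting mean of $\eta(\Lambda_B)$ under $Q'$ is within $\Delta_\tau(\zeta_B)$, plus an arbitrarily small error, of $\mathrm{Leb}\otimes\pi_{\zeta_B}$.
- Choose $K_0,L_0$ as in the proof of Lemma A.3. For Poisson customers with density $\rho'$ and large $R$, the expected sum of the small optima in $B$, divided by $(KL)^D$, is then at least $(1-2/K)^DG(\nu'_{\zeta_B},\pi_B)$ minus an arbitrarily small error.
- Choose $H$ large. The cutoff loses at most $1$ per ignored customer and $AL_0$ per ignored piece. The counts in a small cube have bounded second moments, so its expected loss is $O(1/H)$.
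- Choose $\beta$ small. Rounding increases the normalized matching cost by $O(\beta)$ in expectation.

*Reward.* The sum of the small optima, and the number of ignored customers, each change by at most $1$ when a customer is added or deleted. By coupling, the estimates for $\rho'$ therefore hold for the true instance with an additional error $O(\varepsilon)$.

By (5), the empirical measures of the real and the auxiliary legs in a cell concentrate around their means as $R\to\infty$. Lemma A.1 then bounds the expected repair loss in $B$ by $(KL)^DC_0\Delta_\tau(\zeta_B)$, up to the errors already counted. Since $(KL)^D=R^D|B|$,
$$\liminf_{R\to\infty}\mathbb EJ_R\ge\sum_B|B|\,g(\zeta_B)-c\int|v|\,d\sigma-O(\varepsilon)\ge V-O(\varepsilon).$$
Theorem 2.1 gives the claimed gap. Every real leg receives a feasible route, so the solution is feasible as in the lower bound of that theorem.

*Running time.* There are $O(N)$ real legs, $O(M)$ small cubes, and in expectation $O(M)$ pieces. Each enumeration has bounded size. Each rounded matching is a minimum-cost flow problem on a graph of bounded size, with expected total supply $O(N)$. Successive augmentations solve it in expected time $O(N)$. The repair takes linear time. ∎
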